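\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\be}{\mathbf e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}

\title{The Number of Label Bits Needed\\ in Data Selection for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

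\begin{document}
\maketitle

\begin{abstract}
A selector picks $n$ rows of a dataset with $d$ features and normalized leverage at most $\kappa$, and unweighted least squares is fitted to them. Borodow showed that the worst-case relative excess loss is $d\kappa/n$ to leading order if the selector sees no labels, and smaller by a constant factor if it sees all of them. We ask how many bits about the labels this gain requires. Asking $b$ yes-or-no questions is equivalent to committing to a list of $2^b$ selections, of which the best is kept. With $m$ labels per row, every list length that tends to infinity and is $o(\log n)$ gives exactly the leading constant $d\kappa\,\Gamma_{d,m}$, where $\Gamma_{d,m}$ is the rounding constant of rank-one matrices. With scalar labels, $(d-4)_+\log_2\log n+\omega(1)$ bits are as good in the worst case as all the labels, however large the dataset. The order $d\log\log n$ is optimal in high dimension, where $o(d)\log\log n$ bits give a vanishing gain. For $d=5$ the threshold is exactly $\log_2\log n$ bits. In particular label-aware selection strictly beats rounding with five features, which was known only in extremely high dimension.
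\end{abstract}

\section{Introduction}\label{sec:intro}

Data selection asks how well a fixed learning rule can perform on a dataset when it is trained on a few well-chosen examples \citep{hanneke}. For unweighted least squares with bounded leverage, \citet{borodow} compared a selector that sees only the features with one that also sees every label. With a budget of $n$ rows both have a worst-case excess loss of order $1/n$, and the labels lower the leading constant in two ways. They allow the selector to \emph{round} the counts of rare rows with large residuals, and to \emph{reshape} its design by changing the proportions of the other rows. In high dimension rounding gains almost nothing, whereas for scalar labels reshaping retains a constant gain.

How much must a selector know about the labels to obtain this gain? Borodow's selector reads all of them, solves a linear program and tunes the counts to its solution. We show that very little of this information is needed, although a bounded amount is in general not enough. Rounding is achieved with any number of bits that tends to infinity. The full gain takes $\Theta(d\log\log n)$ bits.

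\paragraph{Setting.} A dataset has $d$ features, $m$ labels per row and normalized leverage at most $\kappa$. A selection consists of $n$ rows, repetitions being allowed, and its \emph{excess ratio} is the relative amount by which the loss of its fit on the whole dataset exceeds the optimum. Our selector sees the features, may randomize, and may ask $b$ adaptive yes-or-no questions about the labels. For fixed random coins it has at most $2^b$ possible outputs. Conversely, it can draw up $2^b$ selections and ask for the index of the best. We therefore study the minimax ratio $B^{(m)}_{d,\kappa}(n;J)$ of the best member of a label-blind \emph{list} of $J$ selections. For $J=1$ this is the label-blind value, and a list of all selections gives the label-aware value $A^{(m)}_{d,\kappa}(n)$. All limits are taken with $d$, $m$ and $\kappa$ fixed.

\paragraph{Results.} We state leading constants in units of $d\kappa/n$, and write $a_n\ll b_n$ for $a_n/b_n\to0$.
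\begin{itemize}
\item \emph{Short lists} (Theorem~\ref{thm:short}). If $1\ll J\ll\log n$, the constant is exactly the rounding constant $\Gamma_{d,m}$, for all $d$, $m$ and $\kappa$. In this range no list improves on independent uniform samples.
\item \emph{Long lists} (Theorem~\ref{thm:long}). For one label, $J\gg(\log n)^{(d-4)_+}$ gives the label-aware constant $\alpha_{d,\kappa}$.
\item \emph{Five features} (Theorem~\ref{thm:five}). For every $\kappa$ we have $\alpha_{5,\kappa}<\Gamma_{5,1}$. Hence for $d=5$ the constant drops from $\Gamma_{5,1}$ to its final value when $J$ passes $\log n$.
\item \emph{High dimension} (Theorem~\ref{thm:barrier}, Corollary~\ref{cor:bits}). If $J\le(\log n)^{td}$, the constant is at least $\psi(t)-o(1)$ as $d\to\infty$, with an explicit function $\psi$ that tends to one as $t\to0$. Consequently the exponent of $\log n$ in Theorem~\ref{thm:long} is optimal up to an absolute factor.
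\end{itemize}
Table~\ref{tab} collects these statements.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}llll@{}}
\toprule
Case & Length of the list & Constant & Theorem\\
\midrule
any $d,m$ & $J=1$ & $1$ & \citet{borodow}\\
any $d,m$ & $1\ll J\ll\log n$ & $\Gamma_{d,m}$ & \ref{thm:short}\\
$m=1$, $d\to\infty$ & $J\le(\log n)^{td}$ & at least $\psi(t)-o(1)$ & \ref{thm:barrier}\\
$m=1$ & $J\gg(\log n)^{(d-4)_+}$ & $\alpha_{d,\kappa}$ & \ref{thm:long}\\
$m=1$, $d=5$ & $J\gg\log n$ & $\alpha_{5,\kappa}<\Gamma_{5,1}$ & \ref{thm:five}\\
\bottomrule
\end{tabular}
\caption{Leading constants, in units of $d\kappa/n$, with $\log_2J$ bits about the labels.}\label{tab}
\end{table}

\paragraph{Why scales must be guessed.} Suppose that the frequent rows have residuals of size $\Phi/\sqrt n$ with $1\ll\Phi\ll\sqrt n$, and that the optimal loss is one. Changing their counts by $K$ moves the fit by about $K\Phi/n$ times the rounding error. A change of order $n/\Phi$ can cancel this error, a smaller one does nothing, and a larger one ruins the fit. Thus the selector needs the order of magnitude of $\Phi$, for which there are about $\log n$ possibilities. Residuals that would help an informed selector freeze the design of an uninformed one, and an adversary can hide a separate scale in almost every coordinate.

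\paragraph{Why nothing else must be guessed.} Where the residuals are small, proportions are needed only to a fixed accuracy, and a random sample contains the right rare rows with a probability that is bounded below. Where they are large, the selector draws fewer rows and repeats each of them, which inflates the sampling noise. We prove that with a random repetition factor this noise comes close to any desired correction with probability of order $1/\log n$, whatever the distribution of the residuals.

\paragraph{Related work.} The closest work is that of \citet{borodow}, from which we take the model, the rounding constants and the reshaping game. One of the strategies there keeps the better of two random count vectors, but is run with full knowledge of the labels. The upper bound there for one label falls below the rounding constant only for $d$ of order $10^{7092}$, according to the estimate in that paper. Our lower bounds adapt its simplex construction, in which an additional label freezes the design; we replace that label by hidden scales.

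Keeping the best of several random designs is a form of rerandomization \citep{morgan,wangli}, which is used to balance observed covariates in experiments. Super-teaching \citep{ma,barak} studies a fully informed selector on independent data from a fixed distribution. Counting the bits of side information is the point of view of advice complexity \citep{emek}. To our knowledge it has not been applied to the problem considered here. The harmonic sums in our analysis of repetitions are classical in fluctuation theory \citep{feller}; their continuous analogues describe the slopes of the convex minorant of a L\'evy process \citep{pitman}.

\paragraph{Organization.} Section~\ref{sec:setting} contains the definitions. Sections~\ref{sec:short} to~\ref{sec:five} treat short lists, long lists and five features, Section~\ref{sec:barrier} proves the lower bounds, and Section~\ref{sec:disc} lists open questions. The upper bounds are proved in the appendices.

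\section{Setting and known constants}\label{sec:setting}

We write $R=d\kappa$, where $\kappa\ge1$, and $|\cdot|$ for Euclidean and Frobenius norms.

\paragraph{Datasets and lists.} A dataset is a finite family of rows $(x_i,y_i)\in\R^d\times\R^m$ whose features have a nonsingular second moment $\Sigma$. Rows may be repeated, so that they can be given arbitrary positive rational masses. The \emph{design} $X=(x_i)$ is \emph{admissible} if $x_i^\top\Sigma^{-1}x_i\le R$ for all $i$, and only such designs are considered. Let $L^*$ be the least mean squared loss of a linear fit. A \emph{selection} is a multiset of $n$ rows. If its least-squares fit of minimum norm has the loss $L$ on the dataset, its excess ratio is $\rho=(L-L^*)/L^*$.

\begin{definition}
Let $A^{(m)}_{d,\kappa}(n)=\sup_{X,Y}\min_k\rho(k)$ and
\[
 B^{(m)}_{d,\kappa}(n;J)=\sup_X\ \inf_Q\ \sup_Y\ \E_{(k^1,\dots,k^J)\sim Q}\ \min_{l\le J}\rho(k^l).
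\]
Here $X$ is an admissible design, $Y$ a family of labels with $L^*>0$, $k$ a selection, and $Q$ a law on lists of $J$ selections.
\end{definition}

We write $A(n)$ and $B(n;J)$ when the indices are clear; always $A(n)\le B(n;J)\le B(n;1)$. A \emph{rule} assigns a law on single selections to every design and budget.

\paragraph{Batches.} In upper bounds we change coordinates so that $\Sigma=I$. This uses no labels and preserves the ratio of every selection whose features span $\R^d$. Let $\nu$ be the uniform law on the rows, and let $s$ be the residual of the full fit multiplied by $\sqrt{n/L^*}$. Then
\[
 |x|^2\le R,\qquad\int xx^\top d\nu=I,\qquad\int xs^\top d\nu=0,\qquad\int|s|^2d\nu=n .
\]
A \emph{batch} is any multiset of rows. Its \emph{triple} $(p,G,T)=\frac1n\sum(1,xx^\top,xs^\top)$ consists of its \emph{share}, its design matrix and its \emph{gradient}. By the normal equations, a selection with $G\succ0$ has
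\begin{equation}\label{eq:ratio}
 n\rho=|G^{-1}T|^2 .
\end{equation}
A batch of $pn$ independent uniform draws has $\E|T|^2\le pR$.

\paragraph{Rounding constants.} For finitely many vectors $g_i$ with rates $a_i>0$ and energy $C=\sum_ia_i|g_i|^2>0$, let $\Lambda(g,a)$ be the infimum of $|\sum_i(k_i-a_i)g_i|^2/C$ over nonnegative integers $k_i$. Its supremum over vectors in $\R^D$ is $\Lambda_D$, and its supremum over $d\times m$ matrices of rank at most one is $\Gamma_{d,m}$. Thus $\Gamma_{d,1}=\Lambda_d$. We use the following facts from \citet[Section~2 and Theorems~3 and~5]{borodow}; the values of $\Lambda_D$ are credited there to Mishra and to Qin.
\begin{enumerate}
\item[(F1)] $nB(n;1)\to R$. In particular, for large $n$ some rule has $\E\,n\rho\le2R$ on all datasets.
\item[(F2)] For $m=1$, $R/2\le\liminf nA(n)\le\limsup nA(n)\le c_*R$, with an absolute constant $c_*<1$.
\item[(F3)] The supremum that defines $\Gamma_{d,m}$ may be restricted to linearly independent families.
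\item[(F4)] $\Lambda_D=\frac12$ for $D\le4$, $\Lambda_5=(6-2\sqrt3)/5$, and $\Lambda_D\to1$ as $D\to\infty$.
\end{enumerate}

\section{Short lists}\label{sec:short}

\begin{theorem}[Short lists]\label{thm:short}
Let $d,m\ge1$ and $\kappa\ge1$. If $J_n\to\infty$ and $J_n=o(\log n)$, then
\[
 \lim_nn\,B^{(m)}_{d,\kappa}(n;J_n)=d\kappa\,\Gamma_{d,m}.
\]
\end{theorem}

Along a sequence of datasets, the gradient of a uniform sample has infinitely divisible limit laws. The support of such a law contains, up to an arbitrarily small error, all roundings of a configuration of its jumps, and the best of many samples finds a good one. This gives the upper bound (Appendix~\ref{app:short}). The lower bound is proved in Section~\ref{sec:barrier}.

\section{Long lists}\label{sec:long}

\begin{theorem}[Long lists]\label{thm:long}
Let $m=1$, $d\ge1$ and $\kappa\ge1$. If $J_n/(\log n)^{(d-4)_+}\to\infty$, then
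\[
 \limsup_nn\,B(n;J_n)\le\liminf_nn\,A(n).
\]
\end{theorem}

Since $A(n)\le B(n;J_n)$, both sequences converge to the same limit, which we call $d\kappa\,\alpha_{d,\kappa}$.

\paragraph{Outline of the proof.} The value of $\alpha_{d,\kappa}$ is unknown, so there is no explicit strategy to imitate. We take a sequence of datasets that is hard for one universal rule and turn it into a sequence that is hard for every label-aware selector.

\emph{Step 1: probes (Lemmas~\ref{lem:walk} to~\ref{lem:realize}).} A point $x_0$ is \emph{hot} if the integral of $|s|$ over arbitrarily small cubes next to it tends to infinity. A small batch of repeated rows then adds approximately any prescribed multiple of $x_0$ to the gradient, with probability at least $c/\log n$. So the span $U$ of the hot points can be corrected freely at the price $(\log n)^{\dim U}$. After $d-4$ corrections rounding alone gives the constant $\frac12$, so that more are never needed.

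\emph{Step 2: a finite game (Lemma~\ref{lem:game}).} Away from the hot points the rule can reshape. The rows near them must be kept in proportion and act as one block. The triples that the rule reaches include the strategies of a finite version of Borodow's reshaping game, with this block and a subspace of free corrections added.

\emph{Step 3: back to datasets (Lemma~\ref{lem:compare}).} We build datasets on which labels achieve no more than the value of this game. The difficulty is that a nearly singular selection can amplify the small discrepancies between the game and the dataset. We tilt the rare gradients so that each selected rare row supplies a small ridge penalty centered at the full fit, which controls this amplification. The proof is in Appendix~\ref{app:long}.

\section{Five features}\label{sec:five}

For $d\le4$ and $m=1$, Theorems~\ref{thm:short} and~\ref{thm:long} both give the constant $\frac12$. They differ in the next dimension.

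\begin{theorem}[Five features]\label{thm:five}
For every $\kappa\ge1$, $\alpha_{5,\kappa}<\Lambda_5$. Hence, for $d=5$ and $m=1$, the quotient $B(n;J_n)/A(n)$ tends to one if $J_n/\log n\to\infty$, and its lower limit exceeds one if $J_n/\log n\to0$.
\end{theorem}

A configuration that attains $\Lambda_5$ has fifteen optimal roundings, and no design is stationary under reshaping for all of them. The proof is in Appendix~\ref{app:five}.

\section{A barrier from hidden scales}\label{sec:barrier}

For $0<t<1$ let $\psi(t)=\E[Z^2;|Z|\le z]$, where $Z$ is standard normal and $\Prob(|Z|>z)=t$. Then $\psi(t)\to1$ as $t\to0$; for example $\psi(0.01)>0.91$.

\begin{theorem}[High dimension]\label{thm:barrier}
Let $m=1$, $0<t<1$ and $c<\psi(t)$. There is a $d_1$ such that, for all $d\ge d_1$, all $\kappa\ge1$ and all $J_n\le(\log n)^{td}$, $\liminf_nn\,B(n;J_n)\ge c\,d\kappa$.
\end{theorem}

Both lower bounds come from one construction. The following lemma, proved in Appendix~\ref{app:scale}, enforces the leverage bound exactly.

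\begin{lemma}\label{lem:scale}
Let finitely many features $x_j$ and weights $w_j>0$ depend on $n$ and converge to $\bar x_j$ and $\bar w_j$. Suppose that $\sum\bar w_j=1$, $\sum\bar w_j\bar x_j\bar x_j^\top=I$ and $|\bar x_j|^2\le R$, with equality when $\bar w_j=0$. For large $n$ there are factors $c_j\to1$ and positive rational masses $\pi_j$ of sum one such that the design with features $c_jx_j$ and masses $\pi_j$ is admissible and $|\pi_jc_j^2/w_j-1|\le1/n$.
\end{lemma}

In applications we specify rows $(x_j,s_j)$ with weights $w_j$, and the dataset has the rows $(c_jx_j,c_js_j/\sqrt n)$ with masses $\pi_j$. The \emph{scaled fit} $u\in\R^{d\times m}$ of a selection is its coefficient matrix multiplied by $\sqrt n$.

\begin{proposition}\label{prop:lower}
Let $z_1,\dots,z_P\in\R^d$ satisfy $|z_j|^2=d$ and $\frac1P\sum z_jz_j^\top=I$. Let $h^1,\dots,h^H\in\R^P$ be such that the uniform vector is the unique probability vector $q$ with
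\[
 V_l(q):=\sum_jq_jh^l_jz_j=0\qquad\text{for all }l.
\]
For $S\subseteq[H]$ let $E_S\subseteq\R^{d\times m}$ be spanned by the $z_j\be_1^\top$ with $h^l_j\ne0$ for some $l\in S$. Let $g_i\in\R^{d\times m}$ be linearly independent matrices of rank one with rates $a_i>0$. Suppose that $\vartheta>0$, that $\sigma\ge0$ is an integer, and that $\dist(v,E_S)^2\ge\vartheta|v|^2$ for all $v$ in the span of the $g_i$ and all $|S|\le\sigma$. If $J_n=o((\log n)^{\sigma+1})$, then
\[
 \liminf_nn\,B(n;J_n)\ge\vartheta\,\Lambda(g,a)\,R .
\]
\end{proposition}

\begin{proof}
\emph{The datasets.} Write $g_i=\xi_i\upsilon_i^\top$ with $|\xi_i|^2=R$, and let $r=\sum a_ig_i$ and $C=\sum a_i|g_i|^2$. Let $\Phi_1,\dots,\Phi_H$ be independent with density $8/(\phi\log n)$ on $[n^{1/8},n^{1/4}]$. Apply Lemma~\ref{lem:scale} to the rare rows $(\xi_i,n\upsilon_i)$ of weight $a_i/n$ and the frequent rows $(z_j,\,-r^\top z_j+\sum_l\Phi_lh^l_j\be_1)$ of weight $1/P$. The design does not depend on $\Phi$. The weighted sum of the $xs^\top$ vanishes. Hence, uniformly in $\Phi$, the scaled full fit is $o(1)$ and $L^*=C/R+o(1)$.

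Fix $0<\Delta<\vartheta\Lambda(g,a)C$ and call a selection \emph{good} if $|u|^2\le\Delta$. We show that every selection is good with probability $O((\log n)^{-\sigma-1})$ over $\Phi$, uniformly over selections. Then every list contains a good member with probability $o(1)$, and averaging over $\Phi$ gives $\liminf nB(n;J_n)\ge R\Delta/C$, as required.

\emph{The design is frozen.} Fix a selection. Let $k_i$ be its rare counts, $k_i'=c_i^2k_i$, and let $q_j$ be $c_j^2/n$ times the count of the $j$th frequent row. Whether or not $G$ is singular, the normal equations read
\begin{equation}\label{eq:normal}
 Gu=\sum_ik_i'g_i-\sum_jq_jz_jz_j^\top r+\sum_l\Phi_lV_l(q)\be_1^\top ,
\end{equation}
and $G\preceq2RI$. If the selection is good, the right-hand side has norm at most $K=2R\sqrt\Delta$. Given the other scales, this confines $y_l=\Phi_l|V_l(q)|$ to an interval of length $2K$. If some $|V_l(q)|\ge n^{-1/16}$, the selection is therefore good with probability $O(n^{-1/16})$.

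Suppose now that all $|V_l(q)|<n^{-1/16}$ and that the selection is good for some $\Phi$. By \eqref{eq:normal} and linear independence, $k_i=O(n^{1/4})$. Hence $\sum q_j=1+o(1)$, and the uniqueness assumption and compactness give $q_j=1/P+o(1)$. So $G=I+o(1)$, and whenever the selection is good,
\[
 u=\sum_i(k_i'-a_i)g_i+\sum_l\Phi_lV_l(q)\be_1^\top+o(1).
\]

\emph{More than $\sigma$ scales must be matched.} Choose $\varepsilon>0$ with $\sqrt\Delta+H\varepsilon<\sqrt{\vartheta\Lambda(g,a)C}$ and let $S=\{l:y_l\ge\varepsilon\}$. If the selection is good and $|S|\le\sigma$, taking distances to $E_S$ gives $\sqrt\vartheta\,|\sum(k_i'-a_i)g_i|\le\sqrt\Delta+H\varepsilon+o(1)$. Then the $k_i$ are bounded and $k_i'=k_i+o(1)$, which contradicts the definition of $\Lambda(g,a)$ for large $n$.

It remains to fix a set $S$ of size $j\ge\sigma+1$ and to bound the probability that it occurs and the selection is good. Each $y_l$ with $l\in S$ has density at most $8/(y\log n)$. Choose which of them is the largest, and integrate it first, over its interval of length $2K$. The probability is at most
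\[
 2Kj\Big(\frac8{\log n}\Big)^j\int_{[\varepsilon,\infty)^{j-1}}\frac1{\max_ly_l}\prod_l\frac{dy_l}{y_l},
\]
where the integral means $1/\varepsilon$ if $j=1$. It is finite because the maximum is at least the geometric mean.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:short}]
Take for the $z_j$ the $d+1$ vertices of a centered regular simplex, and let $H=1$, $h^1=(1,\dots,1)$, $\sigma=0$ and $\vartheta=1$. Then use (F3). The argument applies to every $J_n=o(\log n)$, bounded or not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Take the $2d-1$ vectors $z_0=\sqrt d\,\be_d$ and $z_{l\pm}=\be_d/\sqrt2\pm\sqrt{d-1/2}\,\be_l$, $l<d$. They have squared norm $d$ and second moment $I$. Let $h^l$ equal $1$ at $l\pm$, $-\sqrt{2/d}$ at $0$, and zero elsewhere. Then $V_l(q)=0$ exactly when $q_{l+}=q_{l-}=q_0$, and $E_S$ lies in the span of $\be_d$ and the $\be_l$ with $l\in S$.

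By (F3) and (F4) choose $0<\vartheta<\psi(t)$ and a linearly independent configuration in some $\R^D$ with $\vartheta\Lambda(g,a)>c$. Let $\gamma_1,\gamma_2,\dots$ be independent standard normal vectors in $\R^D$, and put $v(y)=(\langle\gamma_1,y\rangle,\dots,\langle\gamma_{d-1},y\rangle,0)$. By the uniform law of large numbers, almost surely and uniformly over unit vectors $y$ and sets with $|S|\le td$, we have $|v(y)|^2=(1+o(1))d$ and
\[
 \dist(v(y),E_S)^2\ge\sum_l\min\{v_l(y)^2,z^2\}-tdz^2=(\psi(t)+o(1))\,d
\]
as $d\to\infty$. For large $d$, embed the configuration isometrically in the range of $v$ and apply Proposition~\ref{prop:lower} with $\sigma=\lfloor td\rfloor$.
\end{proof}

\paragraph{The number of bits.} For $m=1$ let $\tau_{d,\kappa}$ be the infimum of the $\tau>0$ for which $B(n;\lfloor(\log n)^\tau\rfloor)/A(n)\to1$. It is the number of bits, in units of $\log_2\log n$, that can replace the labels.

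\begin{corollary}\label{cor:bits}
For all $\kappa\ge1$, $\tau_{d,\kappa}=0$ if $d\le4$, and $\tau_{5,\kappa}=1$. There are absolute constants $t_*>0$ and $d_*$ such that $t_*d\le\tau_{d,\kappa}\le d-4$ for all $d\ge d_*$ and $\kappa\ge1$.
\end{corollary}

This follows from Theorems~\ref{thm:long}, \ref{thm:five} and~\ref{thm:barrier} and from (F2), with any $t_*$ such that $\psi(t_*)>c_*$. The constants $t_*$ and $d_*$ inherit the weakness of the available value $c_*=1-10^{-2364}$, and improve with it. The four theorems do not use $c_*$.

\section{Discussion}\label{sec:disc}

The two uses of labels have different prices. Rounding is exactly what a short list achieves, while the remaining gain requires a guess of about $\log_2\log n$ bits for each of $\Theta(d)$ directions. Our upper bounds use compactness and give no rate of convergence. Also, a question may depend on all labels, so we do not bound the number of labels that must be read to answer it. Two problems remain.

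\emph{One label.} Is $\alpha_{d,\kappa}<\Lambda_d$ for every $d\ge5$? This would give $\tau_{d,\kappa}\ge1$ also for $6\le d<d_*$. Does $\tau_{d,\kappa}/d$ converge, and is $1-\psi(t)$ the true order of the gain for small $t$?

\emph{Several labels.} We do not know whether polylogarithmic lists reach the label-aware value when $m\ge2$. A repetition factor that suits one label may be far too large for another.

\appendix

\section{General lemmas and the upper bound for short lists}

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Let $\Sigma=\sum w_jx_jx_j^\top$ and $\ell_j=w_jx_j^\top\Sigma^{-1}x_j$, so that $\sum\ell_j=d$ and $\ell_j/w_j\to|\bar x_j|^2$. We may change each $w_j$ by a relative amount of at most $1/n$. It then suffices to find rational $\pi_j\ge\ell_j/R$ of sum one with $\pi_j/w_j\to1$, and to put $c_j^2=w_j/\pi_j$.

If $\kappa>1$, some index $j_0$ has $\bar w_{j_0}>0$ and $|\bar x_{j_0}|^2\le d<R$. For $j\ne j_0$ choose $\pi_j$ rational and slightly above $\max\{w_j,\ell_j/R\}$, and give the remaining mass to $j_0$.

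If $\kappa=1$, all $|\bar x_j|^2$ equal $d$, and $\pi_j=\ell_j/d$ works provided that $\ell$ is rational. Now $\ell$ is the gradient of $\log\det\Sigma$ in the variables $\log w_j$. By the Cauchy--Binet formula it is the mean of the indicator vector of a random basis $S$, drawn with probability proportional to $\det(x_S)^2\prod_{j\in S}w_j$, and its derivative is the covariance matrix of this vector. Hence $w\mapsto\ell$ is a submersion into the affine hull of the indicator vectors of the bases. Rational points are dense in this hull, so an arbitrarily small change of $w$ makes $\ell$ rational.\qed

\subsection{Hard sequences and their limits}

\begin{lemma}\label{lem:hard}
Fix a rule and lengths $J_n$, and let $\beta=\limsup nB(n;J_n)$. There are datasets, one for each of infinitely many $n$, on which the rule has $\Prob(n\rho\le\beta')=O(1/J_n)$ for every $0\le\beta'<\beta$.
\end{lemma}

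\begin{proof}
Form a list of $J_n-1$ draws from the rule and one draw from the rule in (F1), all independent. By the definition of $B$, there are datasets, for infinitely many $n$, on which its best member has $\E\,n\rho\ge\beta-o(1)$. If $\pi_n=\Prob(n\rho\le\beta')$ for one draw from the given rule, this expectation is at most $\beta'+2R(1-\pi_n)^{J_n-1}$. Hence $J_n\pi_n$ is bounded.
\end{proof}

We call such a sequence \emph{hard}. A \emph{region} is a finite union $V$ of half-open dyadic cubes in the whitened feature space, and $V_0$ is a fixed region that contains the ball $|x|^2\le R$. A \emph{Poisson batch} of density $\lambda$ on $V$ is a Poisson process of rows with intensity $\lambda n\nu|_V$. Its gradient has mean $\lambda\int_Vxs^\top d\nu$ and total variance $\frac\lambda n\int_V|x|^2|s|^2d\nu\le\lambda R$. There are countably many regions. We therefore pass to a subsequence along which, for every $V$,
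\[
 \nu(V)\to p(V),\quad\int_Vxx^\top d\nu\to G(V),\quad\frac1n\int_V|x|^2|s|^2d\nu\to v(V),\quad\int_V|s|\,d\nu\to M(V)\in[0,\infty],
\]
the centered gradients of the Poisson batches of rational density converge in law, and $\int_Vxs^\top d\nu$ either tends to infinity in norm or converges to some $T(V)$. In the last case $V$ is \emph{balanced}. The region $V_0$ is balanced, with $T(V_0)=0$ and $v(V_0)\le R$.

For balanced $V$ the gradient of the batch of density $\lambda$ converges in law to $Z^V_\lambda$, where $Z^V$ is a L\'evy process with mean $\lambda T(V)$ and total variance at most $\lambda v(V)$ at time $\lambda$. Its L\'evy measure $\Pi_V$ is, away from the origin, the limit of the images of $n\nu|_V$ under $(x,s)\mapsto xs^\top/n$ \citep[Theorem~8.7]{sato}.

\begin{lemma}\label{lem:support}
Let $V$ be balanced and $\varepsilon>0$. There are $\eta>0$ and finitely many $g_i\in\supp\Pi_V$ with rates $a_i>0$ such that $\sum a_ig_i=\int_{|g|>\eta}g\,d\Pi_V$, $\sum a_i|g_i|^2\le v(V)$, and $b_V=T(V)-\sum a_ig_i$ satisfies
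\[
 \dist\Big(\lambda b_V+\sum_ik_ig_i,\ \supp Z^V_\lambda\Big)^2\le\lambda\varepsilon\qquad\text{for all }\lambda>0\text{ and all integers }k_i\ge0 .
\]
\end{lemma}

\begin{proof}
We have $\int|g|^2d\Pi_V\le v(V)$. Choose $\eta$ with $\int_{|g|\le\eta}|g|^2d\Pi_V\le\varepsilon$. By Carath\'eodory's theorem, the integrals of $g$ and $|g|^2$ under the finite measure $\Pi_V|_{|g|>\eta}$ are reproduced by finitely many atoms in its support. In the L\'evy--It\^o decomposition, $Z^V_\lambda-\lambda b_V$ is the independent sum of a centered Gaussian vector, the compensated small jumps and the sum of the large jumps. Their supports contain, respectively, the origin, a point of squared norm at most $\lambda\varepsilon$, and $\sum k_ig_i$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:short}}\label{app:short}

Take a hard sequence for the rule that makes $n$ independent uniform draws. Its design matrix tends to $I$ in probability. Its gradient converges in law to $Z_1^{V_0}$, because replacing $n$ by a Poisson number of draws changes the gradient by at most $R/\sqrt n$ in mean square. The matrices in $\supp\Pi_{V_0}$ have rank at most one. By Lemma~\ref{lem:support} and the definition of $\Gamma_{d,m}$, for every $\beta'>R\,\Gamma_{d,m}$ the support of $Z_1^{V_0}$ contains a point of squared norm less than $\beta'$. By \eqref{eq:ratio} and the portmanteau theorem, $\liminf\Prob(n\rho\le\beta')>0$. Since $J_n\to\infty$, Lemma~\ref{lem:hard} gives $\beta\le\beta'$.\qed

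\section{Proof of Theorem~\ref{thm:long}}\label{app:long}

From now on $m=1$, and we work along a sequence of datasets with the limits above. A dyadic cube $V$ is \emph{hot} if $M(V)=\infty$ and \emph{cold} otherwise. Let $H_l$ be the union of the hot cubes of side $2^{-l}$. These bounded sets decrease, and the \emph{hot points} are the points of $\bigcap_l\overline{H_l}$.

\subsection{Probes}

\begin{lemma}\label{lem:walk}
Let $Y_1,Y_2,\dots$ be independent, identically distributed and centered, let $\mu=\E Y_1^+$, and let $\bar Y_k$ be the mean of the first $k$. For $y>0$ put $\Theta(y)=\sum_{k\ge1}\frac1k\Prob(\bar Y_k>y)$. Then $\Theta(y)\le2\mu/y$ for $y\ge2\mu$, and if $\mu>0$, then $\Theta(\mu/4)-\Theta(2\mu)\ge\log2$.
\end{lemma}

\begin{proof}
Let $S_k=k(\bar Y_k-y)$, $\pi=\Prob(S_k\le0\text{ for all }k)$ and $N=\min\{k\ge1:S_k\le0\}$. Since $S_k\to-\infty$, we have $\pi>0$. The identity of Sparre Andersen and the duality lemma state that $\pi=e^{-\Theta(y)}$ and $\E N=1/\pi$ \citep[Sections~XII.2 and~XII.7]{feller}. Doob's inequality for the reverse martingale $\bar Y_k$ gives $\pi\ge1-\mu/y$. Wald's identity gives $y/\pi=-\E S_N\ge\E(Y_1-y)^-\ge\mu$. Thus $1-\mu/y\le e^{-\Theta(y)}\le y/\mu$, which implies both claims.
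\end{proof}

The \emph{probe} with a cube $V$ and a rational parameter $\theta_0>0$ is the following label-blind batch. Draw $t$ with density $1/(t\log n)$ on $[1,n]$ and, independently, $\theta$ uniformly from $[0,\theta_0]$. Take a Poisson process of rows with intensity $t\nu|_V$ and repeat each of its points $\lfloor\theta n/t\rfloor$ times. Add an independent Poisson batch on the complement of $V$ with density $\theta'=\lfloor\theta n/t\rfloor\,t/n$.

\begin{lemma}\label{lem:probe}
Let $x_0$ be a hot point, $\lambda\ne0$ and $\varepsilon>0$. There are $V$, $\theta_0$ and $c>0$ such that, for large $n$, with probability at least $c/\log n$ the probe has share at most $\varepsilon$ and gradient within $\varepsilon$ of $\lambda x_0$.
\end{lemma}

\begin{proof}
Replacing $s$ by $-s$, we may assume $\lambda>0$. Let $\theta_0$ and $\delta$ be small, put $\mu=8\lambda/\theta_0$, and let $V$ be a hot cube on which $|x-x_0|\le\delta$. For a Poisson process of intensity $t\nu|_V$, let $Y_t$ and $Y'_t$ be the centered sums of $s$ and of $s(x-x_0)$. They are L\'evy processes in $t$, and $\E Y_t^2\le tn$. Since $\int sx\,d\nu=0$, the gradient of the probe is
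\begin{equation}\label{eq:probe}
 \theta'\,\frac{Y_t}t\,x_0+\theta'\,\frac{Y'_t}t+\Xi ,
\end{equation}
where $\Xi$ is the centered gradient of the batch outside $V$.

\emph{The critical scale.} The function $f(t)=\E Y_t^+/t$ is continuous and tends to zero as $t\to\infty$. By Jensen's inequality, $tf(t)$ is nondecreasing (add an independent increment) and $f(t)$ is nonincreasing (thin the process). The difference of two independent copies of $Y_t$ is a sum $\sum\pm s$ with independent signs over a process of intensity $2t\nu|_V$. The event that this process has exactly one point gives $\E|Y_t|\ge te^{-2t}\int_V|s|\,d\nu$. As $V$ is hot, $f(t)\to\infty$ with $n$ for every fixed $t$. So there are $t_0=t_0(n)\to\infty$ with $f(t_0)=\mu$, and $f(h)\in[\mu/2,\mu]$ for $h\in[t_0,2t_0]$. For such $h$, symmetrization and the contraction principle for random signs bound each coordinate of $Y'_h$:
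\[
 \E|Y'_{h,i}|\le\E\Big|\sum\pm s(x-x_0)_i\Big|\le\delta\,\E\Big|\sum\pm s\Big|\le2\delta\,\E|Y_h|\le4\delta\mu h .
\]

\emph{Good intensities.} Let $t_1=n\mu^{-3/2}$. Let $\mathcal E_t$ be the event that $t\le t_1$, the process has at most $2t$ points, $\mu/8<Y_t/t\le2\mu$ and $|Y'_t|/t\le\sqrt{d\delta}\,\mu$. We claim that for $h\in[t_0,2t_0]$,
\begin{equation}\label{eq:harm}
 \sum_{k\ge1}\frac1k\Prob(\mathcal E_{kh})\ \ge\ \log2-8d\sqrt\delta-\frac2{t_0}-\frac{128}{\sqrt\mu}\ \ge\ \frac12 .
\end{equation}
The term $\log 2$ comes from Lemma~\ref{lem:walk} for the increments of $Y/h$ over intervals of length $h$. The next term comes from the same lemma for each coordinate of $\pm Y'/h$, with $y=\sqrt\delta\,\mu$. By Chebyshev's inequality there are more than $2kh$ points with probability at most $1/(kh)$, which gives the third term. Likewise $\Prob(Y_{kh}/(kh)>\mu/8)\le64n/(kh\mu^2)$, and $\sum_{k>t_1/h}k^{-2}\le2h/t_1$ gives the fourth. The last inequality holds for small $\delta$ and $\theta_0$ and large $n$.

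Integrate \eqref{eq:harm} against $dh/h$ and substitute $t=kh$. Since $\sum_{y\le k\le2y}1/k\le2$ for all $y>0$, we obtain $\int_{t_0}^{t_1}\Prob(\mathcal E_t)\,dt/t\ge\frac14\log2$. Hence $\mathcal E_t$ holds for the random $t$ with probability at least $1/(6\log n)$.

\emph{Tuning.} On this event $\theta_*=\lambda t/Y_t$ lies in $[\theta_0/16,\theta_0)$. So $\theta\in[(1-\delta)\theta_*,\theta_*]$ with conditional probability at least $\delta/16$. As $0\le\theta-\theta'\le t/n\le\mu^{-3/2}$, we then have
\[
 |\theta'Y_t/t-\lambda|\le\delta\lambda+2/\sqrt\mu,\qquad\theta'|Y'_t|/t\le8\lambda\sqrt{d\delta},
\]
and the repeated rows have share at most $2\theta_0$. By Markov's inequality, with conditional probability at least $\frac12$ the batch outside $V$ has share at most $4\theta_0$ and $|\Xi|^2\le4\theta_0R$. Now \eqref{eq:probe} proves the lemma.
\end{proof}

\subsection{The universal rule}

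A \emph{plan} specifies finitely many Poisson batches, with regions and rational densities, and finitely many probes. There are countably many plans, and we fix a law that gives each a positive probability. The \emph{universal rule} draws a plan, draws its batches independently, and fills the rest of the budget with uniform draws. If the budget is exceeded, it returns an arbitrary selection.

Let $U$ be a subspace spanned by hot points. Let $\cS_U$ be the closed additive semigroup generated by the triples $(0,0,y)$ with $y\in U$ and the triples $(\lambda p(V),\lambda G(V),T)$ with $V$ balanced, $\lambda>0$ rational and $T\in\supp Z^V_\lambda$. All its elements $(p,G,T)$ satisfy $G\succeq0$ and $\tr G\le Rp$.

\begin{lemma}\label{lem:realize}
Let $(1,G,T)$ with $G\succ0$ be a limit of elements of $\cS_U$ of share less than one, and let $\beta'>|G^{-1}T|^2$. For some $c>0$ and all large $n$ the universal rule has $\Prob(n\rho\le\beta')\ge c\,(\log n)^{-\dim U}$.
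\end{lemma}

\begin{proof}
Choose a finite sum of generators $(p',G',T')+(0,0,y)$ within $\varepsilon$ of $(1,G,T)$, where $p'<1$, $y\in U$, and the first term is a sum of generators of the second kind. By the law of large numbers and the portmanteau theorem, the total triple of the corresponding Poisson batches lies in any given neighborhood of $(p',G',T')$ with probability bounded below. Expand $y$ in a basis of hot points. For each nonzero coefficient take a probe from Lemma~\ref{lem:probe} with accuracy $(1-p')/(2d)$. With probability at least $c'(\log n)^{-\dim U}$, this plan is drawn and all its parts succeed. The total share then lies in $[1-2\varepsilon,1)$. With conditional probability at least $\frac12$ the uniform draws that fill the budget have a gradient of norm at most $2\sqrt{\varepsilon R}$. The triple of the selection is then within $O(\sqrt\varepsilon)$ of $(1,G,T)$, and \eqref{eq:ratio} gives the claim for small $\varepsilon$.
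\end{proof}

\subsection{A finite game}

Let now $U$ be the span of all hot points, $\cS=\cS_U$, and
\[
 \cC=\{\xi:\lambda\xi\in\cS\text{ for all }\lambda\ge0\},\qquad W=\{y:(0,0,y)\in\cC\text{ and }(0,0,-y)\in\cC\}.
\]
Then $\cC$ is a closed convex cone and $W\supseteq U$ is a subspace. Adding an element of $W$ to the gradient preserves $\cS$ and $\cC$.

\begin{lemma}\label{lem:game}
There are finitely many \emph{types} $\xi_j=p_j(1,x_jx_j^\top,s_jx_j)\in\cC$, $j\ge1$, with $p_j>0$ and $|x_j|^2\le R$, a \emph{block} $\xi_0=(p_0,F,b)\in\cC$ with the range of $F$ in $W$, and finitely many \emph{rare gradients} $g_i$ with $(0,0,g_i)\in\cS$ and rates $a_i>0$, such that
\[
 \sum_{j\ge0}\xi_j=(1,I,-r),\qquad r=\sum_ia_ig_i,\qquad\sum_ia_i|g_i|^2\le R .
\]
The $g_i$ are linearly independent modulo $W$. If $p_0=0$ and $b\ne0$, then $b$ is not in their span.
\end{lemma}

\begin{proof}
Say that $\xi$ has \emph{defect} $\varepsilon$ if $\dist(\lambda\xi,\cS)^2\le\lambda\varepsilon$ for all $\lambda\ge0$. Then $c\xi$ has defect $c\varepsilon$, and a limit of triples whose defects tend to zero lies in $\cC$. If $(0,0,g)\in\cS$, then rounding $\lambda a$ down gives
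\begin{equation}\label{eq:jump}
 \dist\big(\lambda(0,0,ag),\cS\big)\le\min\{1,\lambda a\}\,|g| ,
\end{equation}
so that $(0,0,ag)$ has defect $a|g|^2$.

\emph{Approximate decompositions.} For $l\ge1$, cover the ball $|x|^2\le R$ by $H_l$ and the cold cubes of side $2^{-l}$. Subdivide the cold cubes, keeping those that meet the ball, until $\sum_V\diam(V)(p(V)+M(V))\le1/l$. Cold cubes are balanced, and therefore so is $H_l$. Apply Lemma~\ref{lem:support} to each part, with numbers $\varepsilon_V$ of sum $1/l$. This writes $(1,I,0)$ as a sum of triples $\xi_V=(p(V),G(V),b_V)$ of defect $\varepsilon_V$ and of \emph{jump terms} $(0,0,a_ig_i)$ with $\sum a_i|g_i|^2\le R$. Letting $\lambda\to0$ in that lemma shows $(0,0,g_i)\in\cS$.

For a cold $V$ choose $x_V\in V$ in the ball. Both $\dist(T(V),\R x_V)$ and, by lower semicontinuity, $\int\dist(g,\R x_V)\,d\Pi_V$ are at most $\diam(V)M(V)$. Hence $\xi_V$ is within some $e_V$ of a triple $(p(V),p(V)x_Vx_V^\top,\sigma_Vx_V)$, where $\sum e_V=O(1/l)$. Apply Carath\'eodory's theorem for cones to the vectors $(\xi_V,\varepsilon_V+e_V)$ of the cold cubes, and separately to the vectors $(g_i,|g_i|^2)$. This replaces the terms by nonnegative multiples of a bounded number of them and preserves the totals. Along a subsequence of $l$ the numbers of terms are constant.

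\emph{Compactness.} Project the gradients of all terms orthogonally onto $W^\perp$. Their defects and their sum $(1,I,0)$ do not change. Shares and design matrices are bounded. If the projected gradients were unbounded, dividing all terms by the largest norm would give, along a subsequence, elements $(0,0,y)$ of $\cC$ with $y\in W^\perp$ that sum to zero and are not all zero. Each $-y$ would be the sum of the others, so that $y\in W$, a contradiction. We may thus assume that the projected terms and the points $x_V$ converge, and that each $g_i$ converges or tends to infinity.

\emph{The limits.} The limits of the terms of $H_l$ and of the cold cubes lie in $\cC$. The design matrix of the former has range in $U$, because the distance to $U$ tends to zero uniformly on $H_l$; we put this term into the block. The limit of a cold term has the form $(p,pxx^\top,y)$. If $p=0$ or $x\in W$, we put it into the block. Otherwise the projection of $x$ is nonzero, so $y\in\R x+W$, and after adding an element of $W$ the term is a type. If $g_i\to0$, the limit of its jump term lies in $\cC$ by \eqref{eq:jump}, and we put it into the block. If $|g_i|\to\infty$, then $a_ig_i\to0$. The remaining $g_i$ have nonzero limits and bounded rates, and along a subsequence they give the rare gradients. Adding an element of $W$ to $b$ makes the sum exact.

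\emph{Independence.} Minimize $\sum a_i|g_i|^2$ over $a\ge0$ with $\sum a_ig_i$ fixed modulo $W$. If $p_0=0$, in which case $F=0$, also let $b$ carry a variable coefficient $a_0\ge0$ of zero cost, and fix $a_0b+\sum a_ig_i$ modulo $W$ instead. The vectors with positive coefficients in a basic optimal solution are linearly independent modulo $W$. Drop the other $g_i$, replace $b$ by $a_0b$ if $p_0=0$, and again adjust $b$ within $W$. If $p_0=0$, then either $b$ is independent of the $g_i$ modulo $W$ or $b\in W$; both imply the last assertion.
\end{proof}

Put $v_k=\sum k_ig_i$ for vectors $k$ of nonnegative integers. A \emph{strategy} is a triple $(1,G,T)=\xi+(0,0,v_k)$ with $\xi\in\cC$ and $G\succ0$. Its \emph{fit} is $G^{-1}T$ and its \emph{cost} is $|G^{-1}T|^2$. Lemma~\ref{lem:realize} applies to every strategy, as one sees by multiplying $\xi$ by factors that increase to one.

\subsection{From the game to label-aware selection}

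\begin{lemma}\label{lem:compare}
The infimum of the costs of the strategies is at most $\alpha:=\liminf nA(n)$.
\end{lemma}

\begin{proof}
\emph{The tilt.} If $p_0>0$, at most one count vector $k^\circ$ has $v_{k^\circ}+b/p_0\in W$. For small $\gamma>0$ let $\zeta=1+\gamma\sum k_i^\circ$ if $k^\circ$ exists, and $\zeta=1$ otherwise. Put
\[
 g_i'=\zeta g_i-\gamma r,\qquad a_i'=a_i\Big/\Big(\zeta-\gamma\sum_la_l\Big).
\]
Then $\sum a_i'g_i'=r$ and $\sum a_i'|g_i'|^2\le R+O(\gamma)$. The independence properties in Lemma~\ref{lem:game} hold for the $g_i'$, uniformly in small $\gamma$.

\emph{The datasets.} In the rest of this proof $n$ runs through a sequence along which $nA(n)\to\alpha$, and $\delta=n^{-1/4}$. Apply Lemma~\ref{lem:scale} to the following rows:
\begin{itemize}
\item the rows $(x_j,s_j)$ of weight $p_j$;
\item the rare rows $(\sqrt R\,g_i'/|g_i'|,\ n|g_i'|/\sqrt R)$ of weight $a_i'/n$;
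\item if $p_0>0$, the block rows $(\pm y_l+\delta b/p_0,\ 1/\delta)$, each of weight $p_0\omega_l/2$, where $F=p_0\sum\omega_ly_ly_l^\top$ with a positive probability vector $\omega$, $y_l\in W$ and $|y_l|^2=\tr F/p_0\le R$, by the spectral theorem;
\item if $p_0=0$ and $b\ne0$, the block row $(\sqrt R\,b/|b|,\ 1/\delta)$ of weight $\delta|b|/\sqrt R$.
\end{itemize}
The weighted sum of the $sx$ is $\sum p_js_jx_j+r+b=0$. So the scaled full fit is $o(1)$, and $L^*\le1+O(\gamma)+o(1)$.

Some selection with nonsingular design matrix has excess loss at most $A(n)L^*$. This is clear if $L^*=0$. Otherwise, as in \citet[Appendix~G]{borodow}, add $\langle x,w\rangle$ to every label, where $w$ is a large multiple of a vector that is orthogonal to none of the null spaces of the finitely many singular selections. This makes their minimum-norm fits arbitrarily bad, and it changes neither $L^*$ nor the excess loss of the other selections. We obtain nonsingular selections whose scaled fits satisfy $|u|^2\le\alpha+O(\gamma)+o(1)$.

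Let $k_i$ be their rare counts and $q_j$ the counts of the rows $(x_j,s_j)$ multiplied by $c_j^2/n$. The normal equations give
\begin{equation}\label{eq:modW}
 \sum_jq_j\big(s_j-\langle x_j,u\rangle\big)x_j+\lambda b+\sum_ik_i(1+o(1))\,g_i'\ \in\ W ,
\end{equation}
where $\lambda\ge0$, and $\lambda>0$ if a block row is selected. If $p_0>0$, the share of the block rows is $(1+o(1))\lambda p_0$. If $p_0=0$, it is $O(\delta\lambda)$ and the left-hand side of \eqref{eq:modW} is zero. In both cases the independence properties bound $k$ and $\lambda$, uniformly in small $\gamma$, and hence $\sum q_j+\lambda p_0\to1$. Passing to subsequences of $n$, and then to a sequence $\gamma\to0$, we may assume that $k$ is constant. Put
\[
 \xi'=\sum_jq_j(1,x_jx_j^\top,s_jx_j),\qquad(p,G,T)=\xi'+\lambda\xi_0\in\cC .
\]
Since $Fu\in W$, the first two terms in \eqref{eq:modW} equal $T-Gu$ modulo $W$.

\emph{The case $k=0$.} Fix a large $n$. The $x_j$ with $q_j>0$ span $\R^d$ modulo $W$. Indeed, the selected features span $\R^d$, block features lie in $W+\R b$, and if one of them is selected, then \eqref{eq:modW} puts $b$ in the span of $W$ and these $x_j$. So $G$ is positive definite as a form on $W^\perp$. For $\tau>0$ there are therefore $u_\tau\in u+W^\perp$ with $(G+\tau I)u_\tau-(T-\tau r)\in W$, and $u_\tau\to u$ as $\tau\to0$. Add this element of $W$ to the gradient of $(p,G,T)+\tau(1,I,-r)$ and divide by the share. The result is a strategy with fit $u_\tau$. Letting $\tau\to0$, $n\to\infty$ and $\gamma\to0$ proves the lemma in this case.

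\emph{The case $k\ne0$.} For each $\gamma$ let $n\to\infty$ along a subsequence, and keep the same letters for the limits, so that $p=1$. With $\tau=\gamma\sum k_i\ge\gamma$, relation \eqref{eq:modW} becomes
\[
 Gu=T+y+\zeta v_k-\tau r\qquad\text{for some }y\in W .
\]
Choose $\varepsilon$ with $\varepsilon\sum q_j=\zeta-1-\tau$. If $k=k^\circ$, we take $\varepsilon=0$. Otherwise $\sum q_j$ is bounded below as $\gamma\to0$: if it tended to zero along a subsequence, we would have $\lambda p_0\to1$ and, by \eqref{eq:modW}, $b/p_0+v_k\in W$. Thus $\varepsilon=O(\gamma)$ in both cases. For $|\varepsilon|\le\frac12$,
\[
 \zeta^{-1}\big[(1,G,T+y)+\varepsilon\xi'+\tau(1,I,-r)\big]+(0,0,v_k)
\]
is a strategy. With $G'=G+\varepsilon\sum q_jx_jx_j^\top+\tau I$, its fit is
\[
 (I-\tau G'^{-1})\,u+\varepsilon\,G'^{-1}\sum_jq_j\big(s_j-\langle x_j,u\rangle\big)x_j .
\]
The first term has norm at most $|u|$, because $G'\succeq\tau I$. Since also $G'\succeq\frac12\sum q_jx_jx_j^\top$, the Cauchy--Schwarz inequality bounds the second by $|\varepsilon|\tau^{-1/2}\big(2\sum q_j(s_j-\langle x_j,u\rangle)^2\big)^{1/2}=O(\sqrt\gamma)$. The cost is at most $\alpha+O(\sqrt\gamma)$, and we let $\gamma\to0$.
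\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $j=(d-4)_+$ and $\beta'>\alpha$, and take a hard sequence for the universal rule. By Lemma~\ref{lem:hard} it suffices to show that $\Prob(n\rho\le\beta')\ge c(\log n)^{-j}$ along it. If the span of the hot points has dimension at most $j$, this follows from Lemmas~\ref{lem:compare} and~\ref{lem:realize}.

Otherwise let $U'$ be spanned by $j$ linearly independent hot points, and let $\operatorname{pr}$ be the projection onto its orthogonal complement, which has dimension at most four. Apply Lemma~\ref{lem:support} to $V_0$. By (F4) some counts have $|\operatorname{pr}\sum(k_i-a_i)g_i|^2\le R/2+\varepsilon$. For every rational $\lambda\in(0,1)$, $\cS_{U'}$ contains a triple $(\lambda,\lambda I,T_\lambda)$ with $T_\lambda$ within $\sqrt\varepsilon$ of $\operatorname{pr}\sum(k_i-\lambda a_i)g_i$. Let $\lambda\to1$ along a subsequence on which $T_\lambda$ converges. Since $R/2\le\alpha<\beta'$ by (F2), Lemma~\ref{lem:realize} applies to the limit if $\varepsilon$ is small.
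\end{proof}

\section{Proof of Theorem~\ref{thm:five}}\label{app:five}

The value of $\Lambda_5$ is known, but we need the case of equality. Let $\mathcal N$ be the set of the fifteen vectors in $\{0,1\}^5$ with one or two ones, and write $\delta_k=\sum(k_i-a_i)g_i$.

\begin{lemma}\label{lem:five}
Let five vectors $g_i$ with rates $a_i>0$ and energy $C>0$ satisfy $\Lambda(g,a)\ge\Lambda_5$. Then $|\delta_k|^2=\Lambda_5C$ for all $k\in\mathcal N$.
\end{lemma}

\begin{proof}
If some $a_i\ge\frac12$, round it without bias, with variance at most $\frac14\le a_i/2$, and use $\Lambda_4=\frac12$ for the other four. If $a:=\sum a_i\le2$, take $k=\be_i$ with probability $a_i/2$ and $k=0$ otherwise. Either case gives $\Lambda(g,a)\le\frac12$, as in \citet[Appendix~B]{borodow}. Hence all $a_i<\frac12$ and $2<a<\frac52$. Put
\[
 \omega_i=\frac{a_i}{1-2a_i},\qquad\omega=\sum_i\omega_i,\qquad\varepsilon=\frac{a-2}{a+(2a-3)\omega},
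\]
and define weights on $\mathcal N$ by
\[
 \pi(\be_i+\be_l)=\varepsilon(a_i\omega_l+a_l\omega_i),\qquad\pi(\be_i)=a_i\Big(\tfrac12-\varepsilon\big[1+\omega+(a-2)(1+2\omega_i)\big]\Big).
\]
Since $\omega-\omega_i\ge a-a_i>\frac32$, the square bracket is less than $2\omega$. Moreover $\varepsilon\omega<(a-2)/(2a-3)<\frac14$. So all weights are positive. Using $2a_i\omega_i=\omega_i-a_i$, the total weight of $\{k_i=1\}$ is $a_i/2+\varepsilon\omega_i$, and the sum of all weights is $a/2-\frac\varepsilon2(a+(2a-3)\omega)=1$. Substitution then gives
\[
 \E_\pi(k_i-a_i)(k_l-a_l)=0\quad(i\ne l),\qquad\E_\pi(k_i-a_i)^2=(\tfrac12+\varepsilon)a_i .
\]
Thus $\E_\pi|\delta_k|^2=(\frac12+\varepsilon)C$. By convexity $\omega\ge5a/(5-2a)$, so
\[
 \varepsilon\le\frac{(a-2)(5-2a)}{a(8a-10)}\le\varepsilon_0:=\frac{7-4\sqrt3}{10}=\Lambda_5-\frac12 ,
\]
where the second inequality holds because $(8\varepsilon_0+2)a^2-(10\varepsilon_0+9)a+10$ has discriminant zero. The mean of $|\delta_k|^2$ is at most $\Lambda_5C$ and no value is smaller, so all fifteen values are equal to it.
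\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Take a hard sequence for the universal rule with $J_n=\lceil(\log n)^6\rceil$, and its game from Lemma~\ref{lem:game}. By Lemmas~\ref{lem:hard} and~\ref{lem:realize}, $R\alpha_{5,\kappa}$ is at most the cost of any strategy. Suppose that every strategy costs at least $R\Lambda_5$. The strategy $(1,I,-r)+(0,0,v_k)$ has cost $|\delta_k|^2$, and $C\le R$. As $\Lambda_4<\Lambda_5$, there must be five rare gradients. Hence $W=\{0\}$ and $F=0$, and the $x_j$ span $\R^5$. By Lemma~\ref{lem:five} this strategy is optimal for every $k\in\mathcal N$.

For such $k$ let $f_k(\lambda)$ be the cost of $\sum_{j\ge0}\lambda_j\xi_j+(0,0,v_k)$, defined by the same formula for all $\lambda$ near $(1,\dots,1)$. This point is a minimum subject to $\sum\lambda_jp_j=1$. So there is a number $c(k)$ with $\partial_jf_k=-2c(k)p_j$ there, for all $j\ge0$. Summing over $j$ differentiates $|v_k/\lambda-r|^2$ at $\lambda=1$, and gives
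\begin{equation}\label{eq:affine}
 c(k)=\langle\delta_k,v_k\rangle=\Lambda_5C+\langle\delta_k,r\rangle .
\end{equation}
For a type $j\ge1$ the derivative of the fit is $p_j(s_j-\langle x_j,\delta_k\rangle)x_j$. This gives the stationarity condition of the reshaping game,
\begin{equation}\label{eq:quad}
 c(k)=\langle x_j,\delta_k\rangle^2-s_j\langle x_j,\delta_k\rangle .
\end{equation}
By \eqref{eq:affine}, $c(\be_i+\be_l)-c(\be_i)-c(\be_l)$ is the same for all $i\ne l$. Fix a type and let $y_i=\langle x_j,g_i\rangle$. By \eqref{eq:quad} the products $y_iy_l$ with $i\ne l$ are then all equal. So $y$ is either constant or has at most one nonzero entry. The vectors $y$ of the types span $\R^5$. Hence two of them are supported on different single indices $i$ and $l$. By \eqref{eq:quad}, $c(k)$ is then a function of $k_i$ alone and also of $k_l$ alone. All four values of $(k_i,k_l)$ occur in $\mathcal N$, so $c$ is constant on $\mathcal N$. Now \eqref{eq:affine} gives $\langle g_i,r\rangle=0$ for every $i$, and thus $r=0$. This contradicts the linear independence of the $g_i$ and proves $\alpha_{5,\kappa}<\Lambda_5$.

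The statements about lists follow from Theorem~\ref{thm:long} and from the lower bound for $J_n=o(\log n)$ in Section~\ref{sec:barrier}.
\end{proof}

\end{document}
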